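# Guaranteed admissibility in convex inverse kinematics for serial chains with arbitrary link lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse kinematics of a serial chain becomes a convex problem if the links are replaced by strings and the joints are loaded by fictitious forces, but the solution is usable only if every string is taut. We consider position targets for planar or spherical-joint chains, without joint limits or self-collision constraints. For arbitrary link lengths, we give explicit forces that make all strings taut at every reachable target. They depend on the target only through a rigid rotation. For fixed forces, taut solutions satisfy a Hölder estimate with optimal exponent and constant. The forces can also be chosen to keep the robot within $L+\varepsilon$ of the segment from base to target, where $L$ is the longest link length and $\varepsilon>0$ is arbitrary. The guarantee therefore holds in every convex workspace with this clearance at the base and the target, and the threshold $L$ cannot be lowered in general. Finally, without workspace constraints, we determine up to an absolute factor how many non-rotating force fields are needed to serve all targets.

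*Keywords:* inverse kinematics; convex programming; exact relaxation; workspace constraints.

## 1. Introduction and Motivation

A redundant manipulator reaches most end-effector positions in infinitely many ways, and an inverse kinematics method has to select one of them. Convex programming is attractive for this purpose, since it needs no initial guess and easily accommodates convex workspace constraints. The kinematic equations must first be relaxed, however, and the relaxed solution may fail to be a configuration of the robot.

Two lines of work address this difficulty. The first uses semidefinite or mixed-integer formulations, which can model rich kinematics. Marić et al. [1] prove tightness when the reference point in their objective is close enough to a nondegenerate solution. Other methods iterate towards a low-rank solution [2, 3] or introduce integer variables [4].

The second line, due to Blanchini, Fenu, Giordano and Pellegrino [5, 6], replaces the links by strings and minimizes a linear potential energy. Under a common gravity, all strings are taut if the horizontal distance of the target exceeds the longest link [5, Proposition 3]. Gabrys and Sremac [7] obtain a guarantee of the same kind for hanging chains with arbitrary masses and level supports. For the other targets, [5, Proposition 4] applies two sufficiently large auxiliary forces near the ends of the chain, assuming that every link is shorter than the sum of any two others. That statement gives no value for the forces and does not cover workspace constraints. It also needs a further restriction, as we show in Section 4.1.

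In this paper we keep the convex program of [5] and design its objective. We treat position targets for chains with planar revolute or spherical joints, disregarding joint limits and self-collisions. Denoting by $R$ the total length and by $L$ the longest link length, we prove the following.

- **No assumption on the lengths is needed.** A common gravity and one explicit pair of opposite forces, oriented according to the target, make all strings taut at every reachable target. A single convex program is solved, with no parameter search (Proposition 1 and Corollary 1).
- **The solution is optimally continuous.** For fixed forces, it is Hölder continuous with exponent $1/2$ and the best possible constant on the set of targets where it is taut (Proposition 2).
- **The cost of not rotating the forces can be quantified.** No finite set of fixed force fields serves all targets if $R\le 2L$. Otherwise the number needed is of order $\sqrt{R/\tau}$, where $\tau$ is the total length without the two longest links. It is exactly two if $R>5L$ (Proposition 3).
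- **The guarantee extends to convex workspaces.** With a different explicit choice of forces, it holds whenever the base and the target have clearance at least $L+\varepsilon$. The threshold $L$ is sharp (Proposition 4).

Without workspace constraints, these chains can also be inverted by direct geometric constructions [8], including continuous ones [9]. Our subject is what a convex program with a predetermined objective can guarantee.

We borrow three ideas. The connection between closing a polygon and the Fermat–Weber point appears in Cantarella et al. [10]. Splitting a chain at its median link is the device behind the two kinks theorem in [8]. Greedy folding of a chain onto a line goes back to Hopcroft, Joseph and Whitesides [11].

Section 2 treats the problem without obstacles, and Section 3 adds workspace constraints. Section 4 gives two examples, and Section 5 discusses the limitations.

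## 2. The inverse kinematics problem for arbitrary link lengths

Consider $n\ge2$ links of lengths $r_i>0$ in $\mathbb R^d$, $d\ge2$, with nodes $x_0=0,x_1,\dots,x_n=p$. Put
$$R=\sum_i r_i,\qquad L=\max_i r_i,\qquad \rho=\max\{0,2L-R\}.$$
We call the target $p$ **reachable** if $\rho\le\|p\|\le R$. This condition is necessary by the triangle inequality. Its sufficiency is classical and also follows from Corollary 1.

### 2.1. Formalization

In terms of the link vectors $u_i=x_i-x_{i-1}$, the relaxed problem of [5] is
$$\max\ \sum_{i=1}^n a_i\cdot u_i\qquad\text{s.t.}\quad \|u_i\|\le r_i\ \ (i=1,\dots,n),\qquad \sum_{i=1}^n u_i=p. \tag{1}$$
By summation by parts, (1) minimizes the potential energy of the forces $a_j-a_{j+1}$ applied at the free nodes $x_j$. Every system of node forces arises in this way, so we call $a=(a_1,\dots,a_n)$ a force field.

As in [5], a feasible solution is **admissible** if $\|u_i\|=r_i$ for all $i$. We say that $a$ is **exact** at $p$ if every optimal solution of (1) is admissible.

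For each link, let $I_i=\{j:a_j=a_i\}$ and
$$\bar r_i=\sum_{j\in I_i}r_j,\qquad c_i=\sum_{j\notin I_i}r_j\frac{a_j-a_i}{\|a_j-a_i\|},\qquad \mathcal B_i=\{p:\|p-c_i\|<\bar r_i\}.$$
We call the $\mathcal B_i$ the *failure balls*. Note that $\|c_i\|\le R-\bar r_i$. The next lemma is a variant of the classical test for a Fermat–Weber point to coincide with a data point [12].

**Lemma 1.** *Let $\|p\|\le R$. The field $a$ is exact at $p$ if and only if $p$ belongs to no failure ball. In that case the optimal solution is unique, and links with equal $a_i$ have the same direction.*

**Proof** Suppose that $p\in\mathcal B_i$. Set $u_j^*=r_j(a_j-a_i)/\|a_j-a_i\|$ for $j\notin I_i$, and $u_j^*=r_j(p-c_i)/\bar r_i$ for $j\in I_i$. This solution is feasible but not admissible. It maximizes each term of $\sum_j(a_j-a_i)\cdot u_j$, which differs from the objective by a constant on the feasible set. Hence it is optimal.

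Conversely, let $u$ be optimal with $\|u_i\|<r_i$. If $u_j\ne u_j^*$ for some $j\notin I_i$, we can add a small positive multiple of $u_j^*-u_j$ to $u_j$ and subtract it from $u_i$. This preserves feasibility and increases the objective. Therefore $u_j=u_j^*$ for all $j\notin I_i$, and $\|p-c_i\|=\|\sum_{j\in I_i}u_j\|<\bar r_i$.

Under exactness the optimum is unique, because the midpoint of two distinct admissible solutions is not admissible. Redistributing $\sum_{j\in I_i}u_j$ among the links of $I_i$ in proportion to their lengths preserves optimality, which gives the last claim. ■

Suppose that $a$ is exact at $p$ and $\|p\|<R$. Then $u_i=r_ip/R$ is strictly feasible, so the Karush–Kuhn–Tucker conditions hold at the optimum. Writing $v_i=u_i/r_i$ for the optimal unit directions, there is $\lambda\in\mathbb R^d$ such that
$$a_i-\lambda=\mu_iv_i,\qquad \mu_i\ge0,\qquad i=1,\dots,n. \tag{2}$$

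### 2.2. Guaranteed admissibility via folding

Every reachable target can be written as
$$p=\rho w+te,\qquad t=\sqrt{\|p\|^2-\rho^2}, \tag{3}$$
with $e,w$ orthonormal. If $p=0$, any pair will do. Otherwise let $\hat p=p/\|p\|$, choose a unit vector $p^\perp$ orthogonal to $p$, and take
$$e=\frac{t\hat p-\rho p^\perp}{\|p\|},\qquad w=\frac{\rho\hat p+tp^\perp}{\|p\|}.$$
It therefore suffices to find one field, fixed in the frame $(e,w)$, whose failure balls miss the half-line $\{\rho w+te:t\ge0\}$.

We obtain it from a **fold** of the chain, that is, an index $k$ and numbers $s_1,\dots,s_n$ of the following form.

- If $R\le2L$, then $k$ is a longest link, $s_k=1$, and $s_i=-1$ for $i\ne k$.
- If $R>2L$, then $s_i=\pm1$ for $i\neq k$, $|s_k|\le1$, and $\sum_i s_ir_i=0$.

In both cases $\sum_i s_ir_i=\rho$. With a fold we associate the unit vectors
$$b_i=\sqrt{1-s_i^2}\;e+s_iw .$$
Thus $b_i=\pm w$ for $i\ne k$.

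**Proposition 1.** *Take any fold and let $a_i=\alpha_ib_i$ with $\alpha_i>0$. If $R>2L$, assume in addition that*
$$I_k=\{k\}\quad\text{and}\quad\|c_k\|\ge r_k. \tag{4}$$
*Then $a$ is exact at every reachable target of the form (3). For $R>2L$, condition (4) holds whenever*
$$\alpha_k\ \ge\ \frac{R-r_k}{\sqrt{R(R-2r_k)}}\ \max_{i\ne k}\alpha_i. \tag{5}$$

**Proof** We check that $p$ lies in no failure ball.

Let $i\ne k$ and $j\notin I_i$. The vector $a_j-a_i=a_j-\alpha_is_iw$ has the same component along $e$ as $a_j$, and a smaller component along $s_iw$. For fixed $x$, the function $y\mapsto y/\sqrt{x^2+y^2}$ is nondecreasing on its domain. Hence
$$s_iw\cdot\frac{a_j-a_i}{\|a_j-a_i\|}\le s_iw\cdot b_j=s_is_j .$$
For $j\in I_i$ we have $s_is_j=1$. Multiplying by $r_j$ and summing gives
$$s_iw\cdot c_i+\bar r_i\le s_i\sum_js_jr_j=s_i\rho=s_iw\cdot p .$$
Therefore $\|p-c_i\|\ge\bar r_i$.

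Now consider link $k$, for which $\bar r_k=r_k$. If $R\le2L$, then $c_k=-(R-L)w$, so $w\cdot(p-c_k)=L=r_k$. If $R>2L$, then $p=te$. Moreover $e\cdot c_k\le0$, because $e\cdot(a_j-a_k)\le0$ for all $j$. Thus $\|p-c_k\|\ge\|c_k\|\ge r_k$. Lemma 1 now gives exactness.

Finally, assume (5) and let $\alpha=\max_{i\neq k}\alpha_i$. Then $\alpha_k>\alpha$, so $I_k=\{k\}$. For $j\ne k$ we have $\|a_j\|\le\alpha$, so the angle between $a_k-a_j$ and $b_k$ is acute and its sine is at most $\alpha/\alpha_k$. Consequently
$$\|c_k\|\ge-b_k\cdot c_k\ge(R-r_k)\sqrt{1-\alpha^2/\alpha_k^2}\ge r_k,$$
where the last inequality is equivalent to (5). ■

The freedom in the fold and in the weights can be used to shape the robot. One choice gives a common gravity with a single pair of auxiliary forces.

**Pseudocode**

*Inputs:* lengths $r_i$; a reachable target $p$. *Output:* an admissible configuration.

1. Compute the frame $(e,w)$ in (3).
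2. IF $R\le2L$, let $k$ be a longest link and set $F:=(k+1)w$.
3. ELSE let $k$ be the least index with $r_1+\dots+r_k\ge R/2$, and set
$$s_k:=\frac{\sum_{i>k}r_i-\sum_{i<k}r_i}{r_k},\qquad F:=\frac{(R-r_k)\max\{k-1,n-k\}}{\sqrt{R(R-2r_k)}}\;b_k .$$
4. Apply the gravity $w$ at every node, and add $F$ at $x_k$ and $-F$ at $x_{k-1}$. Ignore forces on the two fixed nodes.
5. Solve (1).

**Corollary 1.** *For all link lengths and every reachable target, the problem solved in step 5 has a unique optimal solution, and this solution is admissible.*

**Proof** The gravity corresponds to $a_i=(h-i)w$ for an arbitrary constant $h$, and the auxiliary pair adds $F$ to $a_k$. In step 2, the choice $h=0$ gives a field covered by Proposition 1.

In step 3, both $\sum_{i<k}r_i$ and $\sum_{i>k}r_i$ are at most $R/2$, so $|s_k|\le1$. Setting $s_i=1$ for $i<k$ and $s_i=-1$ for $i>k$ defines a fold. With $h=k$ we get $\alpha_i=|i-k|$ for $i\ne k$ and $\alpha_k=\|F\|$, so (5) holds. ■

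### 2.3. Dependence on the target

In [5], continuity of the motion is supported by the analogy with a rope. In fact it holds with a modulus that does not depend on the forces.

**Proposition 2.** *Let $a$ be any field that is exact at $p$ and at $p'$, with optimal directions $v_i$ and $v_i'$. Then*
$$\sum_i r_i\|v_i-v_i'\|^2\le2\|p-p'\|. \tag{6}$$
*In particular, $\|x_j-x_j'\|\le\sqrt{2R\|p-p'\|}$ for every node. If $\|p'\|=R$ and $p$ lies on the segment $[0,p']$, then any two admissible configurations reaching $p$ and $p'$ give equality in (6).*

**Proof** If $\|p'\|=R$, all the $v_i'$ equal $p'/R$, and the left side of (6) is $2(p'-p)\cdot p'/R$. This proves (6) in that case, as well as the last claim. By symmetry, we may now assume $\|p\|,\|p'\|<R$.

By (2), $\lambda'-\lambda=\mu_iv_i-\mu_i'v_i'$. Hence $\mu_i+\mu_i'\ge\|\lambda'-\lambda\|$, and
$$(\lambda'-\lambda)\cdot(v_i-v_i')=\tfrac12(\mu_i+\mu_i')\|v_i-v_i'\|^2\ge\tfrac12\|\lambda'-\lambda\|\,\|v_i-v_i'\|^2 .$$
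Multiply by $r_i$ and sum. The left side becomes $(\lambda'-\lambda)\cdot(p-p')$, and (6) follows if $\lambda\ne\lambda'$.

If $\lambda=\lambda'$, only the links with $a_i=\lambda$ can change direction, and by Lemma 1 they are parallel in each solution. Then $\sum_ir_i\|v_i-v_i'\|=\|p-p'\|$, and (6) follows from $\|v_i-v_i'\|\le2$.

The bound on the nodes follows from (6) by the Cauchy–Schwarz inequality. ■

**Remark 1.** *By the equality case, no inversion method satisfies (6) near full extension with a smaller constant or a higher power of $\|p-p'\|$. In the plane, take $p^\perp$ to be $\hat p$ rotated by $\pi/2$. The frame and $t$ then depend continuously on $p\ne0$, so the output of the pseudocode is continuous on the nonzero reachable targets.*

### 2.4. Force fields that do not rotate

One may prefer to store a list of fixed fields and try them in turn. Let $N$ be the least number of fields such that, at every reachable target, at least one of them is exact. Let $\ell_1\ge\ell_2\ge\dots$ be the sorted lengths, and let $\tau=R-\ell_1-\ell_2$.

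We shall use the plank theorem of Bang [13]: if finitely many slabs cover a Euclidean ball, the sum of their widths is at least its diameter.

**Proposition 3.** *In every dimension $d\ge2$:*

*(i) if $R\le2L$, then $N=\infty$;*

*(ii) if $R>2L$, then $\frac25\sqrt{R/\tau}\le N\le15\sqrt{R/\tau}$;*

*(iii) if $R>5L$, then $N=2$. The first field can be any nonzero common gravity, and the second adds one fixed force at one node.*

**Proof** In this proof $(e,w)$ is a fixed orthonormal pair.

*(i)* Let $r_k=L$. If $\rho>0$ and $\|p\|=\rho$, then
$$\|p-c_k\|\le\rho+R-\bar r_k=2L-\bar r_k\le\bar r_k .$$
Equality throughout requires $c_k\neq0$ and $p$ opposite to $c_k$. So each field is exact at no more than one point of this sphere.

If $\rho=0$, the same inequalities show that either $0\in\mathcal B_k$, or $\bar r_k=\|c_k\|=L$. In the second case all the other $a_j$ lie on an open ray from $a_k$, with unit direction $g$, say. Then $c_k=Lg$, and the nearest such $a_j$ has $c_j=-\bar r_jg$. Thus $\mathcal B_k$ and $\mathcal B_j$ touch at the origin from opposite sides. Given finitely many fields, choose a direction orthogonal to none of the resulting vectors $g$. Every one of the fields fails at all sufficiently small nonzero targets in that direction.

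*(ii), lower bound.* The failure balls are nonempty and consist of reachable targets, so $N\ge2$. We claim that
$$N^2\ge \frac{\ell_2}{2\tau}. \tag{7}$$
We may assume $\tau\le\ell_2/2$. Let $\mathcal D$ be the closed ball about the origin of radius $T=\sqrt{2\tau\ell_2}\le\ell_2$.

If a field assigns the same vector to the two longest links, their failure ball contains all $p$ with $\|p\|<\ell_1+\ell_2-\tau$, and hence contains $\mathcal D$. Otherwise let $g$ be the unit vector pointing from the vector of the longest link to that of the second longest. Their failure balls contain, respectively, the open ball of centre $\ell_2g$ and radius $\ell_1-\tau$, and the open ball of centre $-\ell_1g$ and radius $\ell_2-\tau$. Exactness at $p\in\mathcal D$ therefore implies
$$2\ell_2\,p\cdot g\le T^2+\ell_2^2-(\ell_1-\tau)^2,\qquad -2\ell_1\,p\cdot g\le T^2+\ell_1^2-(\ell_2-\tau)^2 .$$
Using $x^2-y^2\le2x(x-y)$, we obtain $|p\cdot g+\ell_1-\ell_2|\le2\tau$. This is a slab of width $4\tau$. The plank theorem gives $4\tau N\ge2T$, which is (7).

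Since $R>2\ell_1$, we have $R<2\ell_2+2\tau$. Hence $R/\tau<4N^2+2\le\frac92N^2$, and the lower bound follows.

*(ii), upper bound.* Distribute the links, longest first, among three groups, always adding to a currently shortest group. Let the final lengths be $A\ge B\ge C$. Then $C\ge\ell_3$, and each group without its last link has length at most $C$. Thus $R\le3C+\ell_1+\ell_2+\ell_3$, which gives $\tau\le4C$.

If the longest group is a single link, then $A<B+C$ because $R>2L$. Otherwise $A\le C+\ell_4\le C+B$. Equality here forces $B=C=\ell_4$ and $A=2\ell_4$, so that the chain consists of four equal links. We postpone this case and assume $A<B+C$.

Assign the vectors $-Hw$, $0$ and $e$ to the three groups. The failure balls have radii $A,B,C$. As $H\to\infty$, their centres tend to the points
$$(0,B+C),\qquad(C,-A),\qquad(-B,-A)$$
of the plane $(e,w)$. Put
$$\gamma=\sqrt{C/A},\qquad \delta=\frac{B+C-A}{C}\in(0,1],\qquad\varphi=\delta\gamma,\qquad\psi=\tfrac23(1-\delta)\gamma .$$
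Then
$$(B+C)\cos\varphi\ge B+C-A\varphi^2\ge A,$$
$$A\cos\psi-C\sin\psi\ge A-\tfrac12A\psi^2-C\psi\ge A-(1-\delta)C=B .$$
So the first limit disc lies on or above the line through the origin at angle $\varphi$, and the other two lie on or below the line at angle $-\psi$. None of the three closed discs contains the origin.

Since $\varphi+\psi>\frac23\gamma$, some closed sector of angle $\frac23\gamma$ is disjoint from the three closed discs. It remains so for large finite $H$. The field is then exact at every reachable target whose orthogonal projection on the plane lies in this sector. Rotated copies of the field, together with $A<R/2$ and $C\ge\tau/4$, give
$$N\le\lceil3\pi/\gamma\rceil\le3\pi\sqrt{2R/\tau}+1\le15\sqrt{R/\tau}.$$

For four equal links, of length one say, use the four vectors $\pm e\pm Hw$. The centres tend to $(\pm1,\pm2)$, and the closed unit discs about these points miss the sector of angles $[-\pi/6,\pi/6]$. Hence $N\le6$.

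*(iii)* Take $w$ along the gravity and rescale, so that $a_i=-iw$. The failure balls lie in $\{|e\cdot p|<L\}$. Some node $x_j$ splits the chain into two parts, each of length at least $(R-L)/2>2L$. Adding the force $He$ at this node adds $He$ to $a_1,\dots,a_j$. For large $H$, every centre then satisfies
$$|e\cdot c_i|\ge\frac{R-L}{2}\cdot\frac{H}{\sqrt{H^2+n^2}}\ge2L .$$
The new failure balls have radii at most $L$, so they lie in $\{|e\cdot p|>L\}$. Hence no target fails for both fields. ■

## 3. Admissibility in the presence of obstacles

Under a common gravity, a long chain sags far from its endpoints and may leave the workspace. We now choose the fold and the weights so that the robot stays close to the segment $[0,p]$, however long the chain is. For a fold, write $z_j=\sum_{i\le j}s_ir_i$.

**Lemma 2.** *If $R>2L$, there is a fold with $|z_j|\le L$ for all $j$ and $z_{k-1}\le0\le z_k$.*

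**Proof** Fold greedily from both ends, by setting
$$f_0=0,\quad f_j=|f_{j-1}-r_j|,\qquad g_n=0,\quad g_{j-1}=|g_j-r_j| .$$
All these numbers lie in $[0,L]$. Let $k\ge1$ be the least index with $f_k\ge g_k$. Then $f_{k-1}\le g_{k-1}$, so
$$f_{k-1}\le|g_k-r_k|,\qquad g_k\le|f_{k-1}-r_k| .$$
If both $f_{k-1}$ and $g_k$ exceeded $r_k$, adding these inequalities would give $0\le-2r_k$. So one of them is at most $r_k$, and one of the inequalities reads $f_{k-1}+g_k\le r_k$.

Starting from $z_0=0$ and always stepping towards zero (either way when at zero), we obtain $|z_j|=f_j$ for $j<k$. Starting likewise from $z_n=0$, we obtain $|z_j|=g_j$ for $j\ge k$. Reflect either part, if necessary, so that $z_{k-1}\le0\le z_k$. Then $s_i=(z_i-z_{i-1})/r_i$ is the required fold. ■

**Proposition 4.** *For all link lengths and every $\varepsilon>0$, there is an explicit field, whose coordinates in the frame (3) depend only on the lengths and on $\varepsilon$, with the following properties at every reachable target $p$.*

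*(i) The field is exact, and every point of the optimal chain is within $L+\varepsilon$ of the segment $[0,p]$.*

*(ii) Let $K$ be any convex set containing the closed balls of radius $L+\varepsilon$ about $0$ and $p$. Then (1), with the additional constraints $x_j\in K$, has a unique optimal solution, and this solution is admissible.*

*For chains with $r_1=L\le R/2$, both claims fail if $L+\varepsilon$ is replaced by any number smaller than $L$.*

**Proof** The last assertion follows by taking $p=0$, since admissibility requires $\|x_1\|=L$. Claim (ii) follows from (i), because the unique optimum of (1) already lies in $K$. By convexity, it suffices to prove the distance bound in (i) for the nodes.

*Step 1: the field.* If $R\le2L$, every node is within $L$ of an endpoint, and Corollary 1 suffices. Otherwise take the fold of Lemma 2. If both $\sum_{i<k}r_i$ and $\sum_{i>k}r_i$ are at most $L+\varepsilon$, Corollary 1 again suffices.

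Reversing the order of the links maps $x_j$ to $p-x_{n-j}$ and $z_j$ to $-z_{n-j}$. This preserves both the claim and the properties in Lemma 2. We may therefore assume that $S=\sum_{i<k}r_i>L+\varepsilon$.

Put $\eta=\varepsilon/2$ and $M=(4R/\varepsilon)^2>16$. Rank the links in the order
$$k-1,\ k-2,\ \dots,\ 1,\ k,\ k+1,\ \dots,\ n,$$
give them the weights $\alpha_i=M,M^2,\dots,M^n$ in this order, and set $a_i=\alpha_ib_i$.

We use the elementary bound
$$\left\|\frac{x+y}{\|x+y\|}-\frac{x}{\|x\|}\right\|\le\frac{2\|y\|}{\|x\|}\qquad(\|y\|<\|x\|). \tag{8}$$
It shows that $c_k$ is within $2R/M\le\eta$ of $-Sb_k-z_kw$. This vector has norm at least $S$, because $s_k,z_k\ge0$. Hence $\|c_k\|\ge S-\eta\ge r_k$. The weights are distinct, so (4) holds, and the field is exact by Proposition 1.

*Step 2: a simpler chain close to the optimum.* Here $p=te$. The case $t=R$ is trivial, so let $t<R$ and take $\lambda$ from (2). It lies in the plane $(e,w)$: otherwise every link would point strictly against the normal component of $\lambda$, contradicting $\sum_iu_i=p$. The optimal chain lies in this plane too, since its projection is also optimal. Write $\lambda=-\|\lambda\|\nu$, with $\nu$ a unit vector of the plane.

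Let $m$ be the first link in the ranking with $\alpha_m>\|\lambda\|/\sqrt M$, or the last link if there is none. Define
$$\tilde v_i=\begin{cases}\nu&\text{if $i$ is ranked before $m$},\\ v_m&\text{if } i=m,\\ b_i&\text{if $i$ is ranked after $m$}.\end{cases}$$
Links ranked before $m$ have $\alpha_i\le\|\lambda\|/\sqrt M$, and links ranked after $m$ have $\alpha_i\ge\sqrt M\|\lambda\|$. By (2) and (8),
$$\sum_ir_i\|v_i-\tilde v_i\|\le 2R/\sqrt M=\eta .$$

Let $\tilde x_j$ be the nodes of the chain with directions $\tilde v_i$. We anchor it at $\tilde x_0=0$ if $m<k$, and at $\tilde x_n=p$ if $m\ge k$. In either case $\|\tilde x_j-x_j\|\le\eta$. It remains to show that all the $\tilde x_j$ belong to the convex set
$$\mathcal C=\{x:\operatorname{dist}(x,[0,p])\le L+\eta\}.$$

*Step 3: three observations.* First, (2) gives
$$\alpha_mb_m=\mu_mv_m-\|\lambda\|\nu, \tag{9}$$
where $\mu_m$ and $\|\lambda\|$ are nonnegative and not both zero.

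Second, for $x\notin\mathcal C$, let $\xi(x)$ be the unit vector pointing to $x$ from the nearest point of $[0,p]$. Then $\xi(x)\cdot(x-x')>0$ for all $x'\in\mathcal C$. Moreover, $\xi(x)\cdot w$ has the sign of $x\cdot w$.

Third, let $q=zw+ru$, where $\|u\|=1$ and $0<r\le L$, and put $y=q\cdot w$. Then
$$\|q\|^2=r^2+2zy-z^2. \tag{10}$$
For $s=\pm1$, it follows that
$$sy>0\ \text{ and }\ |z+sr|\le L\quad\Longrightarrow\quad\|q\|\le L. \tag{11}$$
Indeed, if $zy\le0$, we apply (10). If $zy>0$, then $sz>0$, so $\|q\|\le|z|+r=|z+sr|$.

*Step 4: the case $m<k$.* For $j<m$ we have $\tilde x_j=z_jw$, and for $j\ge k$ we have $\tilde x_j=\tilde x_n+z_jw$. The vector $\tilde x_{k-1}-\tilde x_n=z_kw-r_kb_k$ has $w$-component $z_{k-1}$, so its norm is at most $L$ by (10). Since $\|\tilde x_n-p\|\le\eta$, all these nodes belong to $\mathcal C$.

The remaining nodes lie on the segment from $\tilde x_m$ to $\tilde x_{k-1}$, which has direction $\nu$ or is a single point. So only $\tilde x_m$ needs to be checked.

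Suppose that $\tilde x_m\notin\mathcal C$, and let $\xi=\xi(\tilde x_m)$. Comparing with $\tilde x_{m-1}$ and $\tilde x_{k-1}$ gives $\xi\cdot v_m>0$ and $\xi\cdot\nu<0$. By (9), $\xi\cdot b_m>0$, that is, $s_m\,\tilde x_m\cdot w>0$. Now (11), with $z=z_{m-1}$ and $s=s_m$, gives $\|\tilde x_m\|\le L$. This is a contradiction.

*Step 5: the case $m\ge k$.* The nodes $\tilde x_j=p+z_jw$, $j\ge m$, belong to $\mathcal C$. So does $\tilde x_0$, since $\|\tilde x_0\|\le\eta$. The remaining nodes lie on the segment from $\tilde x_0$ to $\tilde x_{m-1}$, which has direction $\nu$. So only
$$\tilde x_{m-1}=p+z_mw-r_mv_m$$
needs to be checked.

Suppose that it is not in $\mathcal C$, and put $\xi=\xi(\tilde x_{m-1})$ and $y=\tilde x_{m-1}\cdot w$. Comparing with $\tilde x_m$ and $\tilde x_0$ gives $\xi\cdot v_m<0$ and $\xi\cdot\nu>0$. By (9), $\xi\cdot b_m<0$.

If $m>k$, this means that $-s_my>0$. Then (11), with $z=z_m$ and $s=-s_m$, gives $\|\tilde x_{m-1}-p\|\le L$, a contradiction.

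If $m=k$, then (10) gives $(L+\eta)^2<L^2+2z_ky$. Since $0\le z_k\le L$, we get $y>\eta$. Hence $\nu\cdot w>0$ and $\xi\cdot w>0$. Both components of $b_k$ are nonnegative, so $\xi\cdot b_k<0$ forces $\xi\cdot e<0$. Therefore $\tilde x_{k-1}\cdot e<0$, and so $v_k\cdot e>0$.

Measure angles from $e$ towards $w$, and let $\theta\in(\pi/2,\pi)$ be the angle of $\xi$. The angle of $b_k$ lies in $[0,\theta-\pi/2)$, and that of $\nu$ lies in $(\theta-\pi/2,\pi)$. By (9), the angle of $v_k$ lies between these two. It is less than $\pi/2$, because $v_k\cdot e>0$. Hence $v_k\cdot w\ge s_k$, and
$$y=z_k-r_k\,v_k\cdot w\le z_{k-1}\le0 .$$
This contradicts $y>\eta$. ■

**Remark 2.** *By claim (i), the robot also avoids every obstacle, convex or not, whose distance from $[0,p]$ exceeds $L+\varepsilon$. For convex workspaces with no clearance, even the existence of an admissible configuration is NP-hard to decide: when $K$ is a line and $p=0$, it is the partition problem (compare [11]).*

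## 4. Examples

### 4.1. A four-link chain

Take the lengths $(3,2,2,2)$ and the target $p=4e$. Every link is shorter than the sum of any two others, as required in [5, Proposition 4]. Following the proof of that proposition, apply the outward forces $-He$ at $x_1$ and $He$ at $x_3$, together with any fixed additional forces.

The objective is $He\cdot(u_2+u_3)$ plus a term bounded independently of $H$. Since $u=(0,2e,2e,0)$ is feasible, the optimal solutions satisfy $u_2+u_3\to4e$ as $H\to\infty$. Hence $u_1+u_4\to0$, and $\limsup\|u_1\|\le2<3$. The first link is thus slack for all large $H$, so the assumption on the lengths made in [5] does not suffice.

For the same chain, our pseudocode selects $k=2$ and $s=(1,\frac12,-1,-1)$. The auxiliary pair acts at $x_1$ and $x_2$, with
$$F=\frac{14}{\sqrt{45}}\Big(\frac{\sqrt3}{2}\,e+\frac12\,w\Big).$$
Together with the unit gravity $w$, it gives an admissible solution at every target $te$ with $0\le t\le9$.

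### 4.2. Two long links and a short one

Take the lengths $(1,1,\tau)$ with $0<\tau\le1$. By (7), at least $(2\tau)^{-1/2}$ fixed fields are needed. For $\tau=10^{-4}$, this means at least 71. A single rotating field suffices, namely the gravity $w$ together with a pair of forces of magnitude $(1+\tau)/\sqrt{\tau(2+\tau)}$ at the ends of the second link.

## 5. Concluding discussion

For planar and spherical-joint chains, the string relaxation of [5] can be made exact at every reachable position, whatever the link lengths. The forces are computed once from the lengths and are then only rotated with the target. The guarantee holds in convex workspaces as soon as the clearance at the base and at the target exceeds the longest link.

Some limitations remain. Joint limits, self-collisions and general spatial revolute joints are not covered. Proposition 4 keeps the robot away from the walls, so it gives no guarantee when the robot must lean on them, and it leaves open the case of clearance exactly $L$. Its weights are powers of $(4R/\varepsilon)^2$, with a dynamic range of $O(n\log(R/\varepsilon))$ bits, so long chains would require extended precision. We do not know whether moderately scaled forces can attain the same clearance.

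**References**

[1] F. Marić, M. Giamou, S. Khoubyarian, I. Petrović, J. Kelly, Inverse kinematics for serial kinematic chains via sum of squares optimization, in: IEEE International Conference on Robotics and Automation, 2020. arXiv:1909.09318.

[2] M. Giamou, F. Marić, et al., Convex iteration for distance-geometric inverse kinematics, IEEE Robotics and Automation Letters 7 (2) (2022). arXiv:2109.03374.

[3] L. Wu, R. Tron, IKSPARK: Obstacle-aware inverse kinematics via convex optimization, arXiv:2403.12235.

[4] H. Dai, G. Izatt, R. Tedrake, Global inverse kinematics via mixed-integer convex optimization, The International Journal of Robotics Research 38 (2019).

[5] F. Blanchini, G. Fenu, G. Giordano, F. A. Pellegrino, A convex programming approach to the inverse kinematics problem for manipulators under constraints, European Journal of Control 33 (2017) 11–23.

[6] F. Blanchini, G. Fenu, G. Giordano, F. A. Pellegrino, Inverse kinematics by means of convex programming: Some developments, in: IEEE International Conference on Automation Science and Engineering, 2015, pp. 515–520.

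[7] R. Gabrys, S. Sremac, A convex optimization approach to the discrete hanging chain problem, arXiv:2510.20917 (2025).

[8] J. O'Rourke, Computational Geometry in C, 2nd Edition, Cambridge University Press, 1998.

[9] S. Bhattacharya, M. Pivtoraiko, A classification of configuration spaces of planar robot arms with application to a continuous inverse kinematics problem, arXiv:1309.7960 (2013).

[10] J. Cantarella, K. Chapman, P. Reiter, C. Shonkwiler, Open and closed random walks with fixed edgelengths in $\mathbb R^d$, arXiv:1806.00079 (2018).

[11] J. Hopcroft, D. Joseph, S. Whitesides, On the movement of robot arms in 2-dimensional bounded regions, SIAM Journal on Computing 14 (2) (1985) 315–333.

[12] H. W. Kuhn, A note on Fermat's problem, Mathematical Programming 4 (1973) 98–107.

[13] T. Bang, A solution of the "plank problem", Proceedings of the American Mathematical Society 2 (1951) 990–993.
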